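# The Price of Rarely Reassigning Devices in Dynamic D2D Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In device-to-device (D2D) communications, resource blocks are allocated by solving a set multicover problem with $n$ devices and $m$ interference-free sets. Moving a device to another block costs a control signal. We ask how good an allocation can be when devices arrive and depart and the base station may make, on average, only $\varepsilon\le1$ moves per unit change in demand. We give a randomized algorithm that is $O(\varepsilon^{-1}\log(mn))$-competitive against an oblivious adversary. We also give a deterministic $O(\varepsilon^{-1}\log n\log(mn))$-competitive algorithm, which may give several blocks to one set when requirements exceed one. Both ratios are optimal up to constant factors over general set systems, provided that $m$ and $n$ are polynomially related and $\min(m,n)^{-1/4}\le\varepsilon\le1/16$. In particular, for unit-cost set cover with polynomially many sets, an arbitrarily small constant number of reassignments per update gives an expected ratio of $O(\log n)$. The best previous bound we know for this ratio is $O(\log n)$ reassignments per update.**

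## I. Introduction

D2D links that do not interfere can share a resource block (RB). Kuhnle, Li and Thai [1] treat this reuse as an online set multicover problem. Each RB is given to a maximal interference-free set (MIFS) of devices, and each device needs a prescribed number of RBs. Their algorithm, ODSRA, is designed so that a device keeps the RBs it was given, since every change requires a control signal. They state a competitive ratio of $O(\log n\log m)$ for arrivals and evaluate departures by simulation.

Departures change the problem. A few remaining devices can keep many RBs occupied, although one RB could serve them all. An algorithm that never moves a device therefore has a polynomial competitive ratio (Section IV). At the other extreme, the dynamic greedy algorithm for set cover [2] is $O(\log n)$-competitive, but its analysis allows $O(\log n)$ moves per update. That is more signalling than the initial grants require.

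This suggests a question about the range in between: *if only one grant in a hundred may ever be revised, how many RBs are needed?* For general set systems with $m$ and $n$ polynomially related, we answer it up to constant factors, including the dependence on the rate $\varepsilon$ of revisions. Our results are the following.

- A randomized algorithm is $O(\varepsilon^{-1}\log(mn))$-competitive with the current optimum against an oblivious adversary. It makes at most $\varepsilon$ moves per requested RB, amortized and in expectation (Theorem 2).
- A deterministic algorithm with the same budget is $O(\varepsilon^{-1}\log n\log(mn))$-competitive. When requirements exceed one, it may give several RBs to one MIFS (Theorem 3).
- A randomized variant never moves a device upon an arrival. It is $O(\log(mn)(\log(mn)+\varepsilon^{-1}))$-competitive (Theorem 4).
- Let $M=\min(m,n)$ and $M^{-1/4}\le\varepsilon\le1/16$. Randomized algorithms have ratio $\Omega(\varepsilon^{-1}\log M)$, and deterministic algorithms have ratio $\Omega(\varepsilon^{-1}\log^2M)$ (Theorem 5). If unused moves cannot be saved for later, the ratio can be exponential in $1/\varepsilon$ (Theorem 6).

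The main difficulty is that most devices can never be moved. A set that will serve many devices must therefore be opened before most of them arrive, and the choice must remain justified after others leave. We run one multiplicative-weights process for each scale of load. Analyzing the scales separately would lose a logarithmic factor. We avoid this loss with an eviction rule that charges all scales to geometrically weighted chains of updates, each with the cost of a single process.

Section II defines the problem. Section III gives the algorithms and Section IV the lower bounds. Section V discusses related work, and Section VI concludes.

## II. Model and Problem Definition

### A. Network Model

There is a set $E$ of $n\ge2$ devices and a known family $\mathcal S$ of $m\ge2$ subsets of $E$, the MIFSs. We assume nothing about their structure. Let $\mathcal S_e$ be the family of sets containing $e$.

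Device $e$ has an integer requirement $k_e$ with $0\le k_e\le|\mathcal S_e|$, initially zero. An *update* is either a *request*, which raises one requirement by one, or a *release*, which lowers one by one. A device that enters with requirement $k$ makes $k$ requests.

### B. Radio Resource

Every RB is tied to one member of $\mathcal S$, its *label*. In an *allocation*, each device $e$ holds $k_e$ distinct RBs whose labels contain $e$. The cost, ALG, is the number of RBs held by at least one device.

An allocation is *simple* if the RBs in use have distinct labels, as required in [1]. Let OPT be the least cost of a simple allocation for the current requirements. To let the optimum repeat labels, one can list each set several times.

At a request, the base station hands the device one more RB. At a release, it takes back one RB of its choice. It may also make *moves*, in each of which one device exchanges one RB for another.

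### C. Problem Definition

**Problem 1 (Set Multicover with Few Moves).** *Given $\varepsilon\in(0,1]$, maintain an allocation online, making at most $\varepsilon t$ moves during the first $t$ updates for every $t$, and using as few RBs as possible.*

We call such an algorithm *$\varepsilon$-stable*. For a randomized algorithm, the update sequence is fixed in advance and the budget applies to the expected number of moves.

## III. Solutions

We first build a deterministic fractional solution, then round it at random, and then derandomize.

**Definition (Competitive ratio).** An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\le\rho\cdot\mathrm{OPT}$ after every update of every sequence.

For a vector $x\ge0$ indexed by $\mathcal S$, write $x(\mathcal U)=\sum_{S\in\mathcal U}x(S)$ and $\|x\|=x(\mathcal S)$. The symbol $\log$ denotes the base-two logarithm. Put
$$L=\lfloor\log(6nm)\rfloor,\qquad \Lambda=L+\log(4m)=O(\log(mn)).$$

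### A. Set Multicover with Few Moves

#### 1) Online Fractional Algorithm

We split the requirement of $e$ into *units* $(e,1),\dots,(e,k_e)$. An update creates or removes the last unit of a device. A vector $x$ *covers* $(e,r)$ if
$$\sum_{S\in\mathcal S_e}\min\{1,x(S)\}\ge r.$$

**Tickets.** Each unit has an ordered list of *tickets*. A ticket $a$ has a fixed integer *level* $\ell_a\ge0$, and the levels on one list are distinct. The ticket in position $i=0,1,\dots$ has *weight* $w_a=4^{-i}$ and *price* $y_a=2^{-\ell_a}w_a$.

Informally, a ticket of level $\ell$ is a claim on an RB meant to be shared by about $2^\ell$ devices. Later tickets are fallbacks in case the rounding of earlier ones fails. In *long mode*, every list ends with a ticket of level 0. In *short mode*, every list has just one ticket.

**Stages.** Each ticket also has a *stage* $s_a$, initially 0, which is a coarse measure of age. Tickets on lists are *live*. To *kill* a ticket is to remove it from its list and reset its stage to 0. It then keeps its level, weight and price, and remains as a *dead* ticket until it is erased.

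A live ticket is *due* if $s_a=\ell_a$. Let $Y_j$ be the total price of the live and dead tickets of stage $j$, and let $D_j$ be the total price of the due tickets among them. Put $Y=\sum_jY_j$.

**Vectors.** Some tickets are *teachers*. Each teacher $a$ has a fixed vector $v_a$, and the fractional solution of level $j\ge1$ is
$$X_j=\sum_{\substack{a\text{ live teacher}\\ \ell_a+1\ge j}}2^{\,j-\ell_a-1}\,v_a. \tag{1}$$
We call the term of $a$ its *contribution* to level $j$.

A new ticket $a$ of level $\ell$ for the unit $(e,r)$ becomes a teacher exactly when $X_{\ell+1}$ does not cover $(e,r)$. In that case, using the values just before $a$ is created, put
$$\mathcal U_a=\{S\in\mathcal S_e:X_{\ell+1}(S)<1\},\qquad d_a=r-|\mathcal S_e\setminus\mathcal U_a|.$$
Then $X_{\ell+1}(\mathcal U_a)<d_a$, so $d_a\ge1$. Define
$$v_a(S)=\frac{y_a}{d_a}\Big(X_{\ell+1}(S)+\frac1m\Big)\quad\text{for }S\in\mathcal U_a, \tag{2}$$
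and $v_a(S)=0$ otherwise. It follows that
$$\|v_a\|\le y_a(d_a+1)/d_a\le2y_a. \tag{3}$$

**Algorithm 1:** The fractional algorithm.

```
on a request creating unit u:  Extend(u); Settle()
on a release removing unit u:  kill all tickets on the list of u; Settle()

Extend(u):
    repeat
        ℓ := the largest level not on the list of u
             such that ℓ = 0 or X_ℓ covers u
        append a ticket of level ℓ and stage 0 to the list of u
        if X_{ℓ+1} does not cover u, make it a teacher by (2)
    until ℓ = 0 or the mode is short

Settle():
    while some j has Y_j > 0 and D_j ≤ (ε/16)·Y_j do      // flush stage j
        A := the due tickets of stage j
        raise every ticket of stage j to stage j+1
        for a in A: kill a and all later tickets on its list   // evict a
        erase every dead ticket b with s_b > ℓ_b + 1
        for a in A: Extend(the unit of a)
```

Only the tickets in $A$ are called *evicted*.

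**Theorem 1.** *In either mode, Algorithm 1 terminates and has the following properties.*

*(a) After any sequence containing $R$ requests, the total weight of evicted tickets is at most $\varepsilon R$.*

*(b) After every update, $Y\le64\,\varepsilon^{-1}\Lambda\cdot\mathrm{OPT}$.*

*Proof.* The *stamp* of a live ticket is the time of its creation. The stamp of a dead ticket is the time at which it was killed.

*Claim 1.* All levels are at most $L$. A ticket with an earlier stamp never has a smaller stage than one with a later stamp. Live tickets satisfy $s_a\le\ell_a$, except between the raising and killing steps of a flush.

*Proof.* There are at most $nm$ units, and each list has weight below $4/3$. By (1) and (3),
$$\|X_j\|\le2\cdot2^{1-j}\cdot\tfrac43nm<6nm\,2^{-j}.$$
So $X_j$ covers no unit when $j>L$.

A ticket has stage 0 when it receives its stamp, and a flush applies a nondecreasing map to the stages. This gives the second statement. A live ticket raised above its level was due and is killed at once, which gives the third. □

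*Claim 2.* Consider live teachers whose levels are nonincreasing in order of creation. Their total price is at most $\Lambda\cdot\mathrm{OPT}$.

*Proof.* Fix a set $S$. Number the given teachers with $S\in\mathcal U_a$ as $1,\dots,g$ in order of creation, and put $t_i=y_i/d_i\in(0,1]$. Let
$$P_i=2^{-\ell_i}\big(X_{\ell_i+1}(S)+1/m\big),$$
evaluated just before teacher $i$ is created. Then $P_i\le2$ and $v_i(S)=2^{\ell_i}t_iP_i$.

At that moment every teacher $h<i$ is live and has $\ell_h\ge\ell_i$. It therefore contributes $2^{\ell_i-\ell_h}v_h(S)=2^{\ell_i}t_hP_h$ to $X_{\ell_i+1}(S)$. Hence
$$P_i\ge\frac{2^{-L}}m+\sum_{h<i}t_hP_h,$$
and by induction
$$P_i\ge\frac{2^{-L}}m\prod_{h<i}(1+t_h).$$
Since $1+t\ge2^t$ on $[0,1]$ and $P_g\le2$, we get $\sum_{h<g}t_h\le L+\log(2m)$. Thus $\sum_{h\le g}t_h\le\Lambda$.

Now let $\mathcal C$ be the family of labels of an optimal simple allocation. If $a$ is a live teacher of $(e,r)$, then $\mathcal C$ has at least $r$ members in $\mathcal S_e$, and so at least $d_a$ members in $\mathcal U_a$. Summing over the given teachers,
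$$\sum_ay_a\le\sum_{S\in\mathcal C}\ \sum_{a:\,S\in\mathcal U_a}\frac{y_a}{d_a}\le\Lambda|\mathcal C|.\qquad\square$$

*Claim 3.* After every update, $\sum_jD_j\le4\Lambda\cdot\mathrm{OPT}$.

*Proof.* Call $\ell_a-s_a\in\{0,\dots,L\}$ the *lag* of a live ticket $a$. By Claim 1, live teachers with the same lag have nonincreasing levels in order of creation. By Claim 2, the teachers of any one lag have total price at most $\Lambda\cdot\mathrm{OPT}$.

Suppose that a live ticket $a$ is not a teacher. When $a$ was created, $X_{\ell_a+1}$ covered its unit, yet level $\ell_a+1$ was not chosen. So an earlier ticket on the same list has level $\ell_a+1$. That ticket is still live, since lists are only truncated from the end. Its weight is at least $4w_a$, its price is at least $2y_a$, and its stage is at least $s_a$.

Repeating this step associates with every live ticket $a$ a teacher $b$ on the same list and an integer $h\ge0$ such that
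$$\ell_b=\ell_a+h,\qquad y_a\le2^{-h}y_b,\qquad s_b\ge s_a. \tag{4}$$
The pair $(b,h)$ determines $a$. If $a$ is due, then $b$ has lag at most $h$. Consequently,
$$\sum_jD_j\le\sum_{b}y_b\sum_{h\ge\mathrm{lag}(b)}2^{-h}\le\sum_{\lambda\ge0}2^{1-\lambda}\Lambda\cdot\mathrm{OPT}=4\Lambda\cdot\mathrm{OPT}.\qquad\square$$

*Claim 4.* Between flushes, let $W$ be the total weight of all tickets created so far, and let $V$ be the total weight of those evicted. Then $V\le\varepsilon R$ and $W\le3R$.

*Proof.* A call to Extend that starts at position $i$ creates weight at most $\frac43\cdot4^{-i}$. It is caused either by a request, with $i=0$, or by the eviction of a ticket of weight $4^{-i}$. So $W\le\frac43(R+V)$.

A flush of stage $j$ evicts weight
$$2^jD_j\le\frac\varepsilon{16}\sum_{a:\,s_a=j}2^{\,j-\ell_a}w_a.$$
While live, a ticket $a$ appears in this sum at most once for each $j\le\ell_a$. While dead, it appears at most once for each $j\le\ell_a+1$. Its terms therefore total at most $(2+4)w_a$. Hence
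$$V\le\tfrac{6\varepsilon}{16}W\le\tfrac\varepsilon2(R+V).$$
As $\varepsilon\le1$, both bounds follow. □

Every ticket has weight at least $4^{-L}$, so at most $3\cdot4^LR$ tickets are created. Each is raised at most $2L+3$ times, and every flush raises at least one ticket. Thus the algorithm terminates, and the number of flushes per request is polynomial in $m$ and $n$, amortized.

Part (a) is Claim 4. When Settle stops, $Y_j\le16D_j/\varepsilon$ for every $j$, so Claim 3 gives (b). □

Dead tickets are kept because live tickets may depend on their contributions. The next lemma shows that they are kept long enough. Define $Z_j$ as in (1), but summing over all teachers that have not been erased. By (3),
$$\sum_{j\ge1}\|Z_j\|\le4Y. \tag{5}$$

**Lemma 1.** *Let $c$ be a live ticket of level $j\ge1$. No teacher that contributed to $X_j$ just before the creation of $c$, or at any later time, has been erased.*

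*Proof.* Such a teacher $a$ has $\ell_a+1\ge j$. If it is dead, its stamp is later than that of $c$. By Claim 1, at every erasing step since its death we had $s_a\le s_c\le j\le\ell_a+1$. □

#### 2) Online Integer Solution

A *menu* for the unit $(e,r)$ is a collection of at least $r$ RBs whose labels contain $e$.

**Lemma 2.** *Suppose that every unit has a menu at all times. Then an allocation using only RBs from the current menus can be maintained with at most one move for each replacement of a menu.*

*Proof.* For each device, keep a matching of its units to distinct RBs from their menus. The device holds the matched RBs. A complete matching always exists, because the units can choose greedily in increasing order of $r$.

A new unit can therefore be matched along an augmenting path. This adds one held RB and drops none. A removed unit gives back its matched RB. When a menu is replaced, we unmatch its unit and match it again, which exchanges at most one RB. □

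Run Algorithm 1 in long mode, with one RB for each set. Draw independent thresholds $\theta_{j,S}$, uniform on $(0,1]$, for $1\le j\le L$ and $S\in\mathcal S$. They are never redrawn. A ticket $a$ of level $j\ge1$ for $(e,r)$ receives the collection
$$\mathcal M_a=\{S\in\mathcal S_e:\theta_{j,S}\le6X_j(S)\},$$
where $X_j$ is evaluated just before $a$ is created. A ticket of level 0 receives $\mathcal M_a=\mathcal S_e$.

Call $a$ *good* if $|\mathcal M_a|\ge r$. Tickets of level 0 are always good. The menu of a unit is the collection of the first good ticket on its list.

Consider a ticket of level $j\ge1$. Let $s$ be the number of sets in $\mathcal S_e$ with $6X_j(S)\ge1$. These sets always belong to $\mathcal M_a$, so we may assume that $d=r-s\ge1$. Since $X_j$ covers $(e,r)$, the number of other sets in $\mathcal M_a$ has mean $\mu\ge6d$. Its variance is at most $\mu$. By Chebyshev's inequality,
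$$\Pr[a\text{ is not good}]\le\frac{\mu}{(\mu-d)^2}\le\frac{36}{25\mu}<\frac14.$$

Algorithm 1 never looks at the thresholds, and the tickets on a list have distinct levels. Their failures are therefore independent, and
$$\Pr[\text{no ticket before }a\text{ on its list is good}]\le w_a. \tag{6}$$

The eviction of $a$ replaces a menu only in the event (6). By Lemma 2 and Theorem 1(a), the expected number of moves is at most $\varepsilon R$.

It remains to bound the cost. For a ticket of level 0, weight equals price. So by (6), the expected number of units using a menu of level 0 is at most $Y$, and each of them is matched to one RB. By Lemma 1, every current menu of level $j\ge1$ lies in $\{S:\theta_{j,S}\le6Z_j(S)\}$. With (5),
$$\mathbb E[\mathrm{ALG}]\le Y+6\sum_j\|Z_j\|\le25Y.$$
Theorem 1(b) now gives the following.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, there is a randomized algorithm that maintains a simple allocation and is $O(\varepsilon^{-1}\log(mn))$-competitive against an oblivious adversary. On a sequence with $R$ requests, it makes at most $\varepsilon R$ moves in expectation.*

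#### 3) Derandomization

We use a two-part potential of the kind found in [3] and [1]. The proof of Lemma 1 in [1] does not treat an increase in the weight of a set that is already chosen. We handle that case by allowing further copies of the set, and give a full proof.

**Lemma 3.** *Let a vector $G$ start at zero and increase online. One can deterministically maintain a growing multiset $F$ of sets with $|F|\le2\log(4n)\|G\|+1$, such that every device $e$ lies in at least $\lfloor G(\mathcal S_e)\rfloor$ members of $F$.*

*Proof.* Let $c_e$ count the members of $F$ containing $e$, and put $\alpha=\ln(4n)$. The potential
$$\Phi=\frac1{2n}\sum_{e\in E}2^{-c_e}\exp\big(\alpha G(\mathcal S_e)\big)+\frac12\,2^{|F|}\exp\big(-2\alpha\|G\|\big)$$
is initially 1. Process the increases one coordinate at a time.

Suppose that $G(S)$ grows by $\Delta$, and that we add $N$ copies of $S$, where $N$ is Poisson with mean $2\alpha\Delta$. Then $\mathbb E[2^{-N}]=\exp(-\alpha\Delta)$ and $\mathbb E[2^N]=\exp(2\alpha\Delta)$. So the expected new value of $\Phi$ equals its old value. We add the least number of copies for which $\Phi$ does not increase.

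Thus $\Phi\le1$ always. The last term gives the bound on $|F|$. If $G(\mathcal S_e)\ge r\ge1$, the term of $e$ gives $2^{c_e}\ge(4n)^r/(2n)\ge2^r$. □

**Algorithm 2:** The deterministic algorithm.

```
Run Algorithm 1 in short mode. Each level j ≥ 1 proceeds in phases.
    At the start of a phase, set G_j := X_j and round it afresh by Lemma 3.
        Every member of the multiset F_j is a new RB.
    When a teacher is created, add its contribution to G_j and update F_j.
    When a kill makes ‖G_j‖ > 2‖X_j‖, start a new phase.
A new ticket of level j ≥ 1 for (e,r) takes as its menu the members of F_j
    that contain e just before its creation.
A new ticket of level 0 takes as its menu one fixed RB for each set in S_e.
Maintain the allocation by Lemma 2.
```

**Theorem 3.** *For every $\varepsilon\in(0,1]$, Algorithm 2 is $O(\varepsilon^{-1}\log n\log(mn))$-competitive and makes at most $\varepsilon R$ moves on a sequence with $R$ requests. Its allocation may repeat labels. If all requirements are at most one, the allocation can be kept simple.*

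*Proof.* We always have $G_j\ge X_j$, so Lemma 3 shows that the menus are large enough. A menu is replaced only when its ticket is evicted, and all tickets have weight 1. The bound on moves follows from Theorem 1(a) and Lemma 2.

Fix a level $j\ge1$ that has a live ticket, and let $t$ be the moment just before its oldest live ticket was created. All current menus of level $j$ come from the phase containing $t$ or from later phases. By Lemma 1, every contribution present in $X_j$ at time $t$ or later is included in the current $Z_j$. We bound the last value of $\|G_j\|$ in each of these phases.

- In the phase containing $t$, we have $\|G_j\|\le2\|X_j\|$ at time $t$. Afterwards $G_j$ grows only by contributions of new teachers. Its last norm is at most $2\|Z_j\|$.
- A later completed phase ends with $\|G_j\|<2\|G_j-X_j\|$. The vector $G_j-X_j$ consists of the contributions killed during that phase. These phases together account for at most $2\|Z_j\|$.
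- If the current phase began after $t$, then $\|G_j\|\le\|Z_j\|$.

A phase that supplies a menu has $\|G_j\|\ge1$, and so creates at most $3\log(4n)\|G_j\|$ RBs. The menus of level $j$ therefore contain at most $15\log(4n)\|Z_j\|$ RBs in total. The units of level 0 use at most $Y$ RBs. By (5),
$$\mathrm{ALG}\le\big(1+60\log(4n)\big)Y,$$
and Theorem 1(b) gives the ratio.

If all requirements are at most one, RBs with equal labels can be identified. This increases neither the cost nor the number of moves. □

### B. Arrivals without Moves

ODSRA never disturbs existing devices when a new one enters. A change to the flush rule recovers this property.

**Theorem 4.** *For every $\varepsilon\in(0,1]$, there is a randomized algorithm that maintains a simple allocation and makes no move at a request. Against an oblivious adversary it is $O(\log(mn)(\log(mn)+\varepsilon^{-1}))$-competitive, and it makes at most $\varepsilon R'$ moves in expectation on a sequence with $R'$ releases.*

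*Proof.* Use the algorithm of Theorem 2, but in Settle replace $Y_j$ by the total price $Y'_j$ of the dead tickets of stage $j$. A request changes no $Y'_j$ and decreases no $D_j$, so it causes no flush. Claims 1–3, Lemma 1 and the rounding are unaffected.

The total weight $W'$ of killed tickets is at most $\frac43(R'+V)$. Counting only the appearances of dead tickets in Claim 4 gives
$$V\le\tfrac{4\varepsilon}{16}W'\le\tfrac\varepsilon3(R'+V).$$
Hence $V\le\varepsilon R'$, and termination follows as before.

After an update, the dead tickets have total price at most $64\varepsilon^{-1}\Lambda\cdot\mathrm{OPT}$ by Claim 3. The live teachers have at most $L+1$ different lags, so their price is at most $(L+1)\Lambda\cdot\mathrm{OPT}$. By (4), the price of all live tickets is at most twice that. The bound $\mathbb E[\mathrm{ALG}]\le25Y$ completes the proof. □

## IV. Lower Bounds

The bounds in this section use requirements of at most one. They allow repeated labels and unlimited computation. The instances are abstract set systems, and we do not claim that they arise from a particular propagation model.

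### A. Setup

Let $q$ and $b$ be powers of two, and let $H\ge1$. The sets are the $2^{H+1}qb$ leaves of a complete binary tree of height $H-1+\log(4qb)$.

For a node $v$ of depth less than $H$, its *cells* are its $4qb$ descendants lying $\log(4qb)$ levels below it. Split the cells under each child of $v$ into $q$ *groups* of $2b$ cells. There is a device $(v,A,B,Q)$ for every left group $A$, right group $B$, and subset $Q\subseteq A\cup B$ with $|Q|<b$. It belongs to the leaves under the cells of $(A\cup B)\setminus Q$.

There are at most $2^Hq^216^b$ such devices. We also give each set one private device that is never requested. Then no set contains another, so the sets are the maximal members of a family closed under taking subsets.

### B. Addition and Removal of Devices

**Theorem 5.** *Let $M^{-1/4}\le\varepsilon\le1/16$. On systems with at most $M$ devices and at most $M$ sets:*

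*(a) every randomized $\varepsilon$-stable algorithm has ratio $\Omega(\varepsilon^{-1}\log M)$;*

*(b) every deterministic $\varepsilon$-stable algorithm has ratio $\Omega(\varepsilon^{-1}\log^2M)$.*

*An algorithm that makes no moves has ratio $\Omega(\sqrt M)$.*

*Proof.* Choose a leaf $T$ uniformly at random. Visit its ancestors $v$ of depths $0,\dots,H-1$ in this order. At $v$, process every pair $(A,B)$ of a left and a right group as follows. Start with $Q=\emptyset$ and repeat $b$ times: request $(v,A,B,Q)$, and add to $Q$ the cell containing the label that this device receives. After the last ancestor, release all requested devices that do not belong to $T$.

There are $Hq^2b$ requests and at most $2Hq^2b$ updates. At the end, $\mathrm{OPT}\le1$.

Say that a device requested at $v$ *scores* if it belongs to $T$, and its first label and $T$ lie under different children of $v$. Given everything up to the choice of that label, $T$ is uniform among the leaves under $v$. On the side opposite to the label, the device belongs to all leaves of at least $b$ of the $4qb$ cells. So it scores with probability at least $1/(4q)$, and the expected number of scoring devices is at least $Hqb/4$.

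Any two scoring devices have different first labels. If they were requested at different depths, their labels lie in disjoint subtrees hanging off the path to $T$. If they were requested at the same depth, they share the group containing $T$. When their other groups differ, so do their labels. When their other groups agree, the later device excludes the cell of the earlier label.

A scoring device that is never moved keeps its first label. So if $16\varepsilon q\le1$, then at the end
$$\mathbb E[\mathrm{ALG}]\ge\frac{Hqb}4-2\varepsilon Hq^2b\ge\frac{Hqb}8. \tag{7}$$

If the algorithm is deterministic, the sequence is determined by $T$. If $b=1$, every requested device has $Q=\emptyset$, so the sequence is determined by $T$ for randomized algorithms too. In both cases some fixed sequence satisfies (7).

Take $H=\lfloor\frac14\log M\rfloor$, and let $q$ be the largest power of two that is at most $1/(16\varepsilon)$. For (a), take $b=1$. For (b), let $b$ be the largest power of two that is at most $\frac1{16}\log M$. This is possible because the hypothesis implies $M\ge2^{16}$.

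Since $q\le M^{1/4}/16$, there are at most $M/2$ sets and at most $M/256$ devices other than the private ones. Now (7) gives (a) and (b). For the last statement, apply (7) with $\varepsilon=0$, $H=b=1$ and $q=\Theta(\sqrt M)$. □

With Theorems 2 and 3, this determines the optimal ratios for Problem 1. When $m$ and $n$ are polynomially related and $\min(m,n)^{-1/4}\le\varepsilon\le1/16$, they are
$$\Theta\!\left(\frac{\log n}{\varepsilon}\right)\ \text{for randomized algorithms},\qquad\Theta\!\left(\frac{\log^2n}{\varepsilon}\right)\ \text{for deterministic algorithms}.$$

### C. Budgets That Cannot Be Saved

Our algorithms make their moves in bursts. For small $\varepsilon$ this is unavoidable.

**Theorem 6.** *Let $\varepsilon>0$ be sufficiently small, and put $q=\lfloor\exp(1/(8\varepsilon))\rfloor$. Suppose that an algorithm, possibly randomized, makes at most $\lceil\varepsilon t\rceil$ moves in any $t$ consecutive updates. Then its ratio is at least $q/4$ on a system with $q$ sets and $\binom q2$ devices.*

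*Proof.* The sets are the vertices of a complete graph, and each edge is a device belonging to its two endpoints. Request all edges. Then discard vertices in uniformly random order until one vertex $T$ remains, releasing an edge once both its endpoints are discarded. At the end, $\mathrm{OPT}=1$.

Just after the last request, the expected number of edges at $T$ whose label is the other endpoint is $(q-1)/2$. These labels are distinct.

A discard that leaves $s$ vertices causes fewer than $q$ releases, and so at most $\varepsilon q+1$ moves. At that time $T$ is uniform among the $s$ remaining vertices, so each move goes to the label $T$ with probability at most $1/s$. Summing over $s$,
$$\mathbb E[\mathrm{ALG}]\ge\frac{q-1}2-(\varepsilon q+1)(1+\ln q).$$
Since $\varepsilon\ln q\le1/8$, this is at least $q/4$ for small $\varepsilon$. □

On the same system, Theorem 2 gives the ratio $O(\varepsilon^{-2})$.

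## V. Related Work

The model and the concern with control signals come from Kuhnle, Li and Thai [1]. Multiplicative updates and rounding by a potential function go back to the $O(\log m\log n)$-competitive set cover algorithm of Alon et al. [4] and to Buchbinder and Naor [3]. Berman and DasGupta [5] gave a randomized algorithm for online multicover. Our removal of saturated sets in (2) follows the use of knapsack-cover inequalities by Gupta and Nagarajan [6].

Without moves, the product of two logarithms is essentially unavoidable for online set cover. Korman [7] showed this for polynomial-time algorithms under a complexity assumption. Levin [8] proved an unconditional randomized bound that loses only doubly logarithmic factors. Gupta, Kehne and Levin [9] obtained the ratio $O(\log(mn))$ for random arrival order. For fixed $\varepsilon$, Theorem 2 reaches that ratio in adversarial order and with departures.

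The closest earlier work is that of Gupta, Krishnaswamy, Kumar and Panigrahi [2]. Their dynamic greedy algorithm, whose density levels are the model for our levels, is $O(\log n)$-competitive with $O(\log n)$ amortized element reassignments. They also achieve constant *recourse*, and worst-case recourse bounds were obtained in [10], [11] and, most recently, by Paul and Solomon [12]. Recourse counts changed sets, and changing one set may move all its elements. The fast algorithm of [12] makes $O(1)$ set changes but $O(\log n)$ element movements per update. The algorithms of [2] and [12] are deterministic, allow costs, and have ratios independent of $m$. Our improvement at the ratio $O(\log n)$ is for unit costs, polynomial $m$ and an oblivious adversary.

Keeping deleted elements until they pay for a rebuild is a standard device in dynamic set cover [13], [14]. Our stages resemble the logarithmic method of Bentley and Saxe [15]. Barba et al. [16] used bucketing of that kind to recolor dynamic graphs with $O(d)$ changes per update, at a loss of a factor $O(dn^{1/d})$. Client reassignments have been studied for metric facility location [17]–[19]. The $\sqrt M$ bound without moves is an online form of the lower bound for universal set cover by Jia et al. [20]. The construction in Section IV can be viewed as repeating such an instance along a random path of the binary tree familiar from online covering lower bounds.

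## VI. Conclusions

A base station that revises an arbitrarily small fixed fraction of its grants can stay within an expected factor $O(\log(mn))$ of the current optimum, under arrivals and departures fixed in advance. In the parameter range of Section IV, the best ratio is inversely proportional to that fraction, and determinism costs one further factor of $\log n$.

We have not obtained simple allocations deterministically for requirements above one. We also have not determined the optimal ratios when $m$ and $n$ are far apart, or when an RB may change its label while its devices stay in place. Our constants are not optimized, and the algorithms have not been tested experimentally.
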